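# The posterior limit of the informative sampling parameter under Matérn priors of fixed smoothness

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We find the limit of the posterior distribution of the informative sampling coefficient in the geostatistical model of Pati, Reich and Dunson. The two latent fields have Matérn priors on a square, with a common fixed smoothness $\nu$, unknown variances, and unknown ranges in a compact interval. Suppose the true fields are Matérn with common smoothness $\nu_0\in(1,\nu+1]$. Then the fitted coregionalization matrix, in units of the noise and up to a scalar, converges to the true matrix raised to the power $(\nu+1)/(\nu_0+1)$. A nonzero coefficient is therefore attenuated if $\nu<\nu_0$ and inflated if $\nu>\nu_0$. A transformation of the posterior draws restores consistency without knowledge of $\nu_0$. For true surfaces in the Sobolev space of order $\nu+1$, and variance priors with polynomial lower bounds, the limit is a Gram matrix raised to the power $(\nu+1)/(\nu+2)$. With such priors and $\nu_0>\nu+1$, noninformative sampling is declared informative with probability tending to one.

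*Some key words:* Coregionalization; Cox process; Fixed-domain asymptotics; Marginal likelihood; Posterior inconsistency; Preferential sampling.

## 1. INTRODUCTION

Monitoring sites are often placed where the outcome is expected to be high. Diggle et al. (2010) allowed for this by letting one Gaussian field drive both the locations and the outcomes. In the Bayesian model of Pati et al. (2011), the mean surface is $\eta+a\xi$, where $\xi$ is the log intensity of the locations and $\eta$ is an independent field. A credible interval for $a$ that excludes zero is read as evidence of informative sampling.

The likelihood does not determine $a$, since it is unchanged when $(\eta,a)$ is replaced by $\{\eta+(a-a')\xi,a'\}$. The consistency proof of Pati et al. (2011) verifies the condition of Schwartz (1965), so it concerns the joint density of a location and its outcome. Anything learned about $a$ comes through the Gaussian process priors. We ask whether the posterior of $a$ converges for fixed true surfaces, and to what.

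The closest results treat regression on a spatial covariate that is itself measured. Datta & Stein (2025) characterized when the slope is consistently estimable. For smooth covariates, Bolin & Wallin (2024) showed that generalized least squares converges to a ratio of reproducing kernel Hilbert space inner products, and Tuo & Wu (2016) found a related limit in computer model calibration. For noise-free spectral observations in two dimensions, and strictly inside the region where the slope is estimable, Huang (2026) showed that generalized least squares is consistent whenever the working smoothness is at least that of the covariate minus one. This suggests that a moderate error in the smoothness should be harmless. We show that it is not harmless in the joint model, where the covariate is seen only through the locations.

A second line of work studies the fitted scale of a single Gaussian prior. The balance between approximation error and a log determinant appears in the analysis of splines by Wahba (1985). Szabó et al. (2013) and Sniekers & van der Vaart (2015) determined the order of the fitted scale in Gaussian models, including its saturation for smooth truths. Rousseau & Szabó (2017) located it in general models, including density estimation, up to slowly diverging factors. Orders of magnitude cannot determine $a$, which is a ratio of two entries of a fitted matrix. We obtain the log marginal likelihood of the joint model with its exact leading constant, and show that the fitted matrix is asymptotically a power of a matrix determined by the truth. We have not found this power law in earlier work. All proofs are in the Appendix.

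## 2. MODEL AND PRIOR

Let $\mathcal D=[0,1]^2$. Given the parameters, the pairs $(s_i,y_i)$ are independent, with

$$
y_i\mid s_i\sim N\{\mu(s_i),\sigma^2\},\quad \mu=\eta+a\xi,\quad p(s_i)=\frac{\exp\{\xi(s_i)\}}{\int_{\mathcal D}\exp\{\xi(s)\}ds}\quad(i=1,\ldots,n). \tag{1}
$$

Here $\xi=x^{\rm T}\beta_\xi+\tilde\xi$ and $\eta=x^{\rm T}\beta_\eta+\tilde\eta$. The components of $x(s)$ are linearly independent, infinitely differentiable and include the constant function. Their span is denoted by $\mathcal X$.

Fix $\nu>0$, put $m=\nu+1$, and let

$$
c_\kappa(s)=(2\pi)^{-2}\int e^{{\rm i}\omega^{\rm T}s}f_\kappa(\omega)\,d\omega,\qquad f_\kappa(\omega)=(\kappa^2+|\omega|^2)^{-m}.
$$

The residuals $\tilde\xi$ and $\tilde\eta$ are independent centred Gaussian processes with covariances $u_\xi c_{\kappa_\xi}$ and $u_\eta c_{\kappa_\eta}$. These are Matérn covariances with smoothness $\nu$, range $\rho$ and variance $\tau^2$, where $\kappa=2\nu^{1/2}/\rho$ and $u=4\pi\nu\kappa^{2\nu}\tau^2$.

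ASSUMPTION 1. *The finite-dimensional parameters have independent priors, all proper except possibly that of $a$, as follows.*

(i) *The vectors $\beta_\xi$ and $\beta_\eta$ are nondegenerate normal, apart from the intercept in $\beta_\xi$, which is zero. The density of $\sigma$ is positive and continuous.*

(ii) *The supports of $\rho_\xi$ and $\rho_\eta$ lie in $[\underline\rho,\bar\rho]\subset(0,\infty)$ and contain $\bar\rho$.*

(iii) *The densities of $\tau_\xi^2$ and $\tau_\eta^2$ at $v>0$ are at least $c\min(v,1/v)^{C}e^{-\gamma/v}$, for some $c,C>0$ and $\gamma\ge0$.*

(iv) *The density of $a$ is positive, continuous and bounded. If it is improper, then $E(1/\tau_\xi)<\infty$.*

This allows the flat prior on $a$ studied by Pati et al. (2011). Inverse gamma variances satisfy (iii) with $\gamma>0$, and half-Cauchy standard deviations satisfy it with $\gamma=0$. We write $[\kappa_0,\kappa_1]$ for the range of $\kappa$, so that $\kappa_0$ corresponds to $\bar\rho$.

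The data are generated from (1) with fixed continuous surfaces $\xi_0$ and $\mu_0$, location density $p_0$ and $\sigma_0>0$. Put $g=(\xi,\mu/\sigma_0)^{\rm T}$ and $g_0=(\xi_0,\mu_0/\sigma_0)^{\rm T}$. At high frequencies, the prior spectral density of the residual part of $g$ is asymptotic to $|\omega|^{-2m}S$, where

$$
S=\begin{pmatrix}u_\xi& au_\xi/\sigma_0\\ au_\xi/\sigma_0&(a^2u_\xi+u_\eta)/\sigma_0^2\end{pmatrix},\qquad a=\sigma_0\frac{S_{12}}{S_{11}}. \tag{2}
$$

We call $S$ the coregionalization matrix.

## 3. THEORETICAL PROPERTIES

### 3·1. *The posterior limit*

Let $\mathbb H$ be the Sobolev space $H^m(\mathcal D)$, with the reproducing kernel norm $\|\cdot\|_{\mathbb H}$ of $c_{\kappa_0}$. Let $|f|_{\mathbb H}$ be the distance in $\mathbb H$ from $f$ to $\mathcal X$, and let $\|\cdot\|_0$ be the norm of $L^2(p_0)$. The quadratic form

$$
b_t(f)=\min_{k\in\mathbb H}\{\|f-k\|_0^2+|k|_{\mathbb H}^2/t\}
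$$

measures how hard $f$ is to approximate under the prior. Define the symmetric $2\times2$ matrix $B(t)$ by $v^{\rm T}B(t)v=b_t(v^{\rm T}g_0)$, and put $b(t)={\rm tr}\,B(t)$.

ASSUMPTION 2. *The function $b$ is positive and regularly varying at infinity with index $-\alpha$, where $1/m<\alpha\le1$, and $B(t)/b(t)\to G$.*

Theorem 2 verifies this for Matérn sample paths and for smooth surfaces. Define $t_n$, $r_n$, $q$ and $c_0$ by

$$
nb(t_n)=t_n^{1/m}=r_n,\qquad q=\frac{m}{1+m\alpha},\qquad c_0=\frac{\int_{\mathcal D}p_0^{1/m}}{4m\sin(\pi/m)}.
$$

Then $t_n=n^{q+o(1)}$ and $r_n=n^{q/m+o(1)}$, so $r_n^2/n\to0$. For positive definite $\Sigma$, let

$$
\mathcal I(\Sigma)={\rm tr}(G\Sigma^{-\alpha})+\nu c_0\,{\rm tr}(\Sigma^{1/m}),
$$

and extend $\mathcal I$ to singular $\Sigma$ as $\lim_{\epsilon\downarrow0}\mathcal I(\Sigma+\epsilon I)$.

Write $\Pi$ for the prior and $L$ for the likelihood divided by the true density of the data. We say that a posterior concentrates at a point if the posterior probability of each neighbourhood tends to one in probability.

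THEOREM 1. *Let Assumptions 1–2 hold, with $\gamma=0$ if $g_0\in\mathbb H^2$. The posterior is proper with probability tending to one, and the posterior of $(nS/t_n,\sigma)$ concentrates at $(\Sigma^*,\sigma_0)$, where*

$$
\Sigma^*=\left(\frac{m\alpha}{\nu c_0}\,G\right)^{q}.
$$

*Moreover, $2\log\int L\,d\Pi=-r_n\{\mathcal I(\Sigma^*)+o_p(1)\}$. If $G_{11}>0$, the posterior of $a$ concentrates at*

$$
a^*=\sigma_0\,\frac{(G^q)_{12}}{(G^q)_{11}}. \tag{3}
$$

The matrix power comes from a symmetry of (1). Near $s$, the locations carry information $np_0(s)$ per unit area about $\xi$, and the outcomes carry exactly the same information about $\mu/\sigma_0$. To leading order the problem is therefore invariant under rotations of $g$, and it splits along the eigenvectors of $G$. In each direction the fitted variance compensates for the wrong smoothness, and becomes proportional to the $q$th power of the eigenvalue.

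### 3·2. *Matérn and smooth truths*

THEOREM 2. *In* (i) *and* (ii), *let the true surfaces be drawn from the model of §2 with coefficient $a_0$, arbitrary regression coefficients, arbitrary positive variances and ranges, and the stated smoothness. Let $S_0$ be the true value of* (2).

(i) *If both residual fields have smoothness $\nu_0\in(1,\nu+1]$, then Assumption 2 holds almost surely, with*
$$G\propto S_0,\qquad q=\frac{\nu+1}{\nu_0+1}.$$

(ii) *If the residual of $\xi_0$ has smoothness $\nu_0\in(1,\nu+1]$ and that of $\eta_0$ is strictly smoother, then Assumption 2 holds almost surely, $G$ has rank one and $a^*=a_0$.*

(iii) *For any fixed $\xi_0,\mu_0\in\mathbb H$ with $\xi_0\notin\mathcal X$, Assumption 2 holds with $q=(\nu+1)/(\nu+2)$, and $G$ is proportional to the Gram matrix of $\xi_0$ and $\mu_0/\sigma_0$ for the seminorm $|\cdot|_{\mathbb H}$.*

In case (i) the only error in the fitted model is the value of $\nu$.

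COROLLARY 1. *In case* (i), *$a^*=0$ if $a_0=0$. If $a_0\ne0$, then $a^*/a_0$ is positive and strictly increasing in $\nu$, and equals one only at $\nu=\nu_0$. If also $\sigma_0\to0$ with the other true parameters fixed, then*

$$
a^*\to0\quad(\nu<\nu_0),\qquad a^*\to a_0+\frac{u_{0\eta}}{a_0u_{0\xi}}\quad(\nu>\nu_0).
$$

Thus an arbitrarily small error in $\nu$ can change the limit by an arbitrarily large factor. In case (iii) the posterior can also report an effect where there is none.

COROLLARY 2. *Let Assumption 1 hold with $\gamma=0$. Let the truth be drawn from the model with $a_0=0$ and with both residual fields of smoothness greater than $\nu+1$. Then $a^*\ne0$ almost surely. Hence an equal-tailed credible interval for $a$, of any fixed level, excludes zero with probability tending to one.*

The exponent $q$ can be read from the size of the fitted variances, which allows the power to be undone. For each posterior draw, let $\hat S$ be (2) with $\sigma$ in place of $\sigma_0$, and put

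$$
\hat q=1+\frac{\log{\rm tr}\,\hat S}{\log n},\qquad \hat a=\sigma\,\frac{(\hat S^{1/\hat q})_{12}}{(\hat S^{1/\hat q})_{11}}.
$$

COROLLARY 3. *Under the conditions of Theorem 1 with $G_{11}>0$, the posterior of $\hat a$ concentrates at $\sigma_0G_{12}/G_{11}$. This equals $a_0$ in cases* (i) *and* (ii).

The inconsistency in case (i) is therefore not caused by a lack of information about $a_0$.

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (3) for $\nu_0=2$ and $u_{0\xi}=u_{0\eta}$. The first row uses the values of $a$, $\sigma$ and $\nu$ in the informative simulation designs of Pati et al. (2011). The second has a weaker preference and more precise outcomes. The column $\nu=1$ corresponds to a common choice in the approach of Lindgren et al. (2011).

Table 1. *The limit $a^*$ when the true smoothness is 2*

| $a_0$ | $\sigma_0$ | $\nu=1$ | $\nu=3/2$ | $\nu=2$ | $\nu=5/2$ | $\nu=5$ |
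|---|---|---|---|---|---|---|
| 1 | 1 | 0·68 | 0·85 | 1·00 | 1·13 | 1·50 |
| 0·1 | 0·1 | 0·021 | 0·046 | 0·100 | 0·215 | 5·10 |

## 5. DISCUSSION

Fixing the Matérn smoothness is usually treated as a computational convenience. In the joint model it changes the quantity that $a$ estimates. Pati et al. (2011) placed priors on the smoothness parameters in their ozone analysis. Our results do not apply to that analysis, and they give a reason for that choice.

Several cases remain open. The restriction $\nu_0>1$ gives $r_n^2=o(n)$, which we use to control the log density uniformly; we have no proof for rougher truths. If the roughness of $\eta_0$ dominates, so that $G_{11}=0$, Theorem 1 describes $S$ but does not determine $a$. Finally, $\hat q$ generally converges only logarithmically, so Corollary 3 is not a recommendation for small samples.

## APPENDIX

### *Preliminaries*

Positive constants $c$ and $C$ may change from line to line and do not depend on $n$. Statements that hold with high probability hold with probability tending to one under the truth. We write $P_0f=\int fp_0$, ${\rm var}_0f$ for the corresponding variance, and ${\rm osc}\,f=\sup f-\inf f$.

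Let $\mathcal P$ be the orthogonal projection of $\mathbb H$ onto $\mathcal X$. The functionals $f\mapsto P_0(f\psi)$ are dense in the dual of $\mathbb H$, and $\mathcal P$ has finite rank. Hence, for each $\epsilon>0$,

$$
\|\mathcal Pf\|_{\mathbb H}\le\epsilon|f|_{\mathbb H}+C_\epsilon\|f\|_0. \tag{A1}
$$

Combining this with the interpolation inequality $\|f\|_\infty\le C\|f\|_0^{1-1/m}\|f\|_{\mathbb H}^{1/m}$ gives

$$
\|f\|_\infty^2\le Ct^{1/m}(\|f\|_0^2+|f|_{\mathbb H}^2/t)\qquad(t\ge1). \tag{A2}
$$

By (A1) and weak compactness, $tb_t(f)$ increases to $|f|_{\mathbb H}^2$ if $f\in\mathbb H$, and to infinity otherwise.

If $W$ is a sum of $n$ independent copies of a centred element $X$ of a Hilbert space, expanding $\|W\|^2$ gives

$$
{\rm var}\|W\|^2\le nE\|X\|^4+2\|{\rm cov}\,W\|_{\rm HS}^2. \tag{A3}
$$

For a positive continuous weight $p$, let $\mathcal C$ be the integral operator with kernel $c_\kappa$ on $L^2(p)$. With $\|\cdot\|_\kappa$ the reproducing kernel norm of $c_\kappa$, put

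$$
b_t^\circ(f)=\langle f,(I+t\mathcal C)^{-1}f\rangle_{L^2(p)}=\min_k\{\|f-k\|_{L^2(p)}^2+\|k\|_\kappa^2/t\}.
$$

LEMMA 1. *Let $\zeta$ be a centred stationary Gaussian field with bounded spectral density $F$, where $|\omega|^{2\nu_0+2}F(\omega)\to u\ge0$ and $0<\nu_0\le m$. Put $\phi(t)=t^{-\nu_0/m}$ if $\nu_0<m$, and $\phi(t)=t^{-1}\log t$ if $\nu_0=m$. Then, in mean and almost surely,*

$$
b_t^\circ(\zeta)/\phi(t)\to uC_{\nu_0,m}\int_{\mathcal D} p^{1-\nu_0/m}.
$$

*The constant $C_{\nu_0,m}>0$ is free of $\kappa$, and $C_{\nu,m}=\{4m\sin(\pi/m)\}^{-1}$. The null set can be chosen independently of $p$.*

*Proof.* Let $e_\omega(s)=\exp({\rm i}\omega^{\rm T}s)$ and $y=t|\omega|^{-2m}$. We first show that, as $|\omega|\to\infty$, uniformly in $t$,

$$
b_t^\circ(e_\omega)\sim\int_{\mathcal D}(1/p+y)^{-1}. \tag{A4}
$$

It suffices to consider sequences along which $y\to y_0\in[0,\infty]$. For real $\chi\in C_c^\infty(\mathbb R^2)$, the choice $k=\chi e_\omega$ and Plancherel's identity give

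$$
b_t^\circ(e_\omega)\le\int_{\mathcal D}p(1-\chi)^2+\{1+o(1)\}y^{-1}\int_{\mathbb R^2}\chi^2.
$$

Let $\chi$ approximate $1_{\mathcal D}\,y_0p/(1+y_0p)$ in $L^2$, taking $\chi=0$ if $y_0=0$, and $\chi=1$ on $\mathcal D$ if $y_0=\infty$. This proves the upper bound.

For real smooth $\psi$ supported inside $\mathcal D$, the functional $k\mapsto\int k\psi\bar e_\omega$ has squared dual norm asymptotic to $|\omega|^{-2m}\int\psi^2$ with respect to $\|\cdot\|_\kappa$. Applying it to $e_\omega=(e_\omega-k)+k$ and using the Cauchy–Schwarz inequality gives

$$
\left(\int\psi\right)^2\le\{1+o(1)\}\,b_t^\circ(e_\omega)\int\psi^2(1/p+y).
$$

Letting $\psi$ approximate $(1+y_0)/(1/p+y_0)$, read as one if $y_0=\infty$, proves (A4).

Now $Eb_t^\circ(\zeta)=(2\pi)^{-2}\int F(\omega)b_t^\circ(e_\omega)d\omega$, and bounded sets of frequencies contribute $O(1/t)=o\{\phi(t)\}$. Use (A4) and substitute $\omega=(tp)^{1/(2m)}z$. The expectation then has the stated limit, with

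$$
C_{\nu_0,m}=(2\pi)^{-2}\int\frac{|z|^{-2\nu_0-2}}{1+|z|^{-2m}}\,dz\quad(\nu_0<m),\qquad C_{m,m}=(4\pi m)^{-1}.
$$

The variable $b_t^\circ(\zeta)$ is a weighted sum of independent $\chi_1^2$ variables. Its largest weight is the supremum of $b_t^\circ$ over the unit ball of the reproducing kernel space of $\zeta$. Truncating Fourier transforms at $|\omega|=t^{1/(2m)}$ bounds this weight by

$$
C\sup_\omega F(\omega)\min\{1,(1+|\omega|)^{2m}/t\}=O\{\phi(t)/\log t\}.
$$

The fourth central moment of $b_t^\circ(\zeta)/\phi(t)$ is therefore $O\{(\log t)^{-2}\}$. The Borel–Cantelli lemma gives convergence along geometric sequences, and monotonicity in $t$ fills the gaps. Monotonicity in $p$ extends the conclusion from a countable dense set of weights to all weights. □

Take $F=f_\kappa$ and $p=p_0$. Then $tEb_t^\circ(\zeta)={\rm tr}\{t\mathcal C(I+t\mathcal C)^{-1}\}$, which is the derivative of $\log\det(I+t\mathcal C)$ with respect to $\log t$. We recover the following form of the classical eigenvalue asymptotics (Widom, 1963):

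$$
{\rm tr}\{t\mathcal C(I+t\mathcal C)^{-1}\}\sim c_0t^{1/m},\qquad\log\det(I+t\mathcal C)\sim mc_0t^{1/m}. \tag{A5}
$$

### *Proof of Theorem 1*

Write $t=t_n$ and $r=r_n$. Let $\theta$ collect the finite-dimensional parameters, and put

$$
\Sigma_\theta=nS/t,\quad w=\sigma_0^2/\sigma^2,\quad h=g-g_0,\quad \mathcal E_\delta=\{{\rm osc}\,h_1\le\delta,\ |\log w|\le\delta\}.
$$

We first discard large $\Sigma_\theta$ and the complement of $\mathcal E_\delta$, and then bound the remaining integral by Gaussian integrals.

To discard a parameter set $U$, we use the testing argument of Schwartz (1965). If the data lie in $\Omega$ with high probability, we apply Markov's inequality with

$$
E\left(1_\Omega\int_UL\,d\Pi\right)=\int_U{\rm pr}(\Omega\mid\theta,g)\,d\Pi. \tag{A6}
$$

Since ${\rm tr}\,\Sigma_\theta\le v$ implies $a^2\le\sigma_0^2vt/(nu_\xi)$, Assumption 1(iv) gives

$$
\Pi({\rm tr}\,\Sigma_\theta\le v)\le n^Cv^{1/2}\qquad(v\ge1). \tag{A7}
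$$

Divide $\mathcal D$ into $J=K^2$ equal square cells, where $K=\lceil r^{1/2}\rceil$.

LEMMA 2. *For each $M$ there is an $R$ such that $\int_{{\rm tr}\Sigma_\theta>R}L\,d\Pi\le e^{-Mr}$ with high probability.*

*Proof.* Let $\varphi_j$ be rescaled copies of one smooth bump, supported inside cell $j$ and equal to one on a central square $U_j$. Interpolation between integer Sobolev norms gives $\|\sum z_j\varphi_j\|_\kappa^2\le C(t/r)|z|^2$. Given $\theta$, we can therefore write

$$
\tilde\xi=\xi'+\epsilon_\xi\sum_jz_j\varphi_j,\qquad\tilde\eta=\eta'+\epsilon_\eta\sum_jz_j'\varphi_j,
$$

where $\xi',\eta',z,z'$ are independent, $z$ and $z'$ are standard normal vectors, and $(\epsilon_\xi^2,\epsilon_\eta^2)=c(r/t)(u_\xi,u_\eta)$. With $\Sigma=\Sigma_\theta$,

$$
\epsilon_\xi^2=c\Sigma_{11}r/n,\qquad a^2\epsilon_\xi^2+\epsilon_\eta^2=c\sigma_0^2\Sigma_{22}r/n.
$$

Let $n_j$ and $\bar y_j$ be the number of locations and the average outcome in $U_j$. Let $\pi_j$ and $\mu_j$ be the true probability of $U_j$ and the true mean outcome there. Define $\Omega$ by

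$$
\min_jn_j\ge cn/r,\qquad\sum_j(n_j-n\pi_j)^2\le2n,\qquad\sum_j(\bar y_j-\mu_j)^2\le Cr^2/n.
$$

It holds with high probability, by the Chernoff bound, (A3) and Chebyshev's inequality. By a volume comparison, it admits at most $(Cn/r)^{J/2}$ count vectors. Fix one of these, and condition on $\theta,\xi',\eta'$.

Given the total count in $\bigcup U_j$, the counts are multinomial, with log odds $\epsilon_\xi(z_j-z_J)$ plus constants. Bound the density of $z_1,\ldots,z_{J-1}$ by one and use the Dirichlet integral. The count vector then has probability at most $n\epsilon_\xi^{1-J}/\prod n_j$. Summing over count vectors gives

$$
{\rm pr}(\Omega\mid\theta)\le C^J\Sigma_{11}^{-(J-1)/2}.
$$

Alternatively, Stirling's formula bounds the probability of the count vector by $(Cr/n)^{J/2}$ for every $z$. Given the counts, the law of the locations within each $U_j$ is free of $z$, because $\varphi_j=1$ there. So $\bar y$ is $a\epsilon_\xi z+\epsilon_\eta z'$ plus a vector whose conditional law is free of $(z,z')$. Under the normal law of $(z,z')$, the first term falls in any ball of squared radius $Cr^2/n$ with probability at most $(C/\Sigma_{22})^{J/2}$. Hence ${\rm pr}(\Omega\mid\theta)\le C^J\Sigma_{22}^{-J/2}$.

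For large ${\rm tr}\,\Sigma$, the two bounds give ${\rm pr}(\Omega\mid\theta)\le(C/{\rm tr}\,\Sigma)^{(J-1)/2}$. Sum over dyadic ranges of the trace, using (A6) and (A7). □

Lemma 2, (A6) and (A7) also show that the posterior is proper with high probability.

Let $\Delta(f)$ be the maximum over cells of the uniform distance from $f$ to the polynomials of degree at most $\lceil\nu\rceil$. Divide each cell into a sufficiently large fixed number of equal subsquares. By equivalence of norms on polynomials, any set $T$ containing one point from each subsquare satisfies

$$
\|f\|_\infty\le2\max_T|f|+3\Delta(f). \tag{A8}
$$

If a centred stationary Gaussian field $f$ has spectral density at most $(Rt/n)|\omega|^{-2m}$, then

$$
{\rm pr}\{\Delta(f)>\epsilon\}\le CJ\exp(-c\epsilon^2n/r). \tag{A9}
$$

To see this, rescale a cell to the unit square, after which the spectral density is at most $(Rr/n)|\omega|^{-2m}$, and split the field at $|\omega|=1$. The high-frequency part has covariance dominated by $Rr/n$ times that of a fixed continuous Gaussian field. So does each derivative of order $\lceil\nu\rceil+1$ of the low-frequency part. Taylor's theorem, Anderson's inequality and Fernique's theorem give (A9).

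LEMMA 3. *For all $R,M,\delta>0$, the integral of $L$ over $\{{\rm tr}\,\Sigma_\theta\le R\}\setminus\mathcal E_\delta$ is at most $e^{-Mr}$ with high probability.*

*Proof.* Fix $\epsilon$ small relative to $\delta$. We have $\Delta(x^{\rm T}\beta_\xi)\le C|\beta_\xi|/r$. By (A7) and (A9), we may assume $\Delta(\xi)\le\epsilon$ and $\Delta(\tilde\eta+a\tilde\xi)\le\epsilon$, after removing prior mass at most $n^C(e^{-cn/r}+e^{-cr^2})$.

Let $n\hat\sigma^2$ be the residual sum of squares from regressing the outcomes on $x$ and the piecewise polynomials. This regression has dimension $O(r)$. Let $\Omega$ require that $|\hat\sigma-\sigma_0|\le\epsilon$ and that every subsquare count be within a factor $e^\epsilon$ of its true expectation. It holds with high probability, since $\Delta(\mu_0)\to0$.

Under the remaining parameters, $\hat\sigma$ is within $\epsilon$ of $\sigma(\chi^2/n)^{1/2}$, with $n-O(r)$ degrees of freedom. So $|\log w|>\delta$ gives $\Omega$ probability at most $e^{-cn}$.

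If the probabilities of some subsquare under $p$ and $p_0$ differ by more than a factor $e^{2\epsilon}$, then $\Omega$ has probability at most $e^{-cn/r}$. Otherwise each subsquare contains a point at which $|\log(p/p_0)|\le2\epsilon$, and (A8) gives ${\rm osc}\,h_1\le\delta$. The result follows from (A6), (A7) and $n/r^2\to\infty$. □

We now expand the likelihood. Let $e_i=\{y_i-\mu_0(s_i)\}/\sigma_0$, and put

$$
Z_1(h)=\sum_i\{h_1(s_i)-P_0h_1\},\quad Z_2(h)=\sum_ie_ih_2(s_i),\quad Q(h)=n\,{\rm var}_0h_1+\sum_ih_2(s_i)^2.
$$

Then

$$
\log L=Z_1(h)-n(\log P_0e^{h_1}-P_0h_1)+wZ_2(h)-\frac w2\sum_ih_2(s_i)^2+\Lambda(w),
$$

where $2\Lambda(w)=n\log w-(w-1)\sum e_i^2$. We have $\sup_w\Lambda=O_p(1)$, and $|\Lambda|=O_p(1)$ uniformly on $|\log w|\le1/n$.

On $\mathcal E_\delta$, Taylor's formula places $\log P_0e^{h_1}-P_0h_1$ within a factor $e^\delta$ of ${\rm var}_0(h_1)/2$. Thus, on $\mathcal E_\delta$,

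$$
L^-\le Le^{-\Lambda(w)}\le L^+,\qquad L^\pm=\exp(Z_1+wZ_2-e^{\mp\delta}Q/2).
$$

Given $\theta$, the field $g$ is Gaussian, with mean $\bar g\in\mathcal X^2$ and a reproducing kernel norm $\|\cdot\|_\theta$ on $\mathbb H^2$. Let $A_\theta$ be the operator representing $Q$ in that norm. Completing the square gives

$$
2\log E_\theta L^\pm=\max_{g\in\mathbb H^2}F_\theta^\pm(g)-\log\det(I+e^{\mp\delta}A_\theta),\qquad F_\theta^\pm=2\log L^\pm-\|g-\bar g\|_\theta^2, \tag{A10}
$$

where $E_\theta$ integrates over $g$.

For a fixed positive definite $\Sigma$ with orthonormal eigenvectors $v_j$ and eigenvalues $\lambda_j$, define

$$
|g|_\Sigma^2=\frac nt\sum_{j=1}^2\frac{|v_j^{\rm T}g|_{\mathbb H}^2}{\lambda_j},\qquad\Psi_\Sigma(g)=2Z(h)-n\|h\|_0^2-|g|_\Sigma^2,\qquad V(g)=r+n\|h\|_0^2+|g|_I^2,
$$

where $Z=Z_1+Z_2$. Let $D(\Sigma,\kappa)$ be $\log\det(I+A)$, where $A$ represents $Q$ for the covariance $(t/n)\Sigma c_\kappa$.

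LEMMA 4. *With high probability, uniformly in $g\in\mathbb H^2$,*

$$
|Z_1(h)|+|Z_2(h)|\le C(rV)^{1/2},\quad\sum_ih_2(s_i)^2=n\|h_2\|_0^2+o_p(1)V,\quad\|h\|_\infty^2\le o(1)V/r. \tag{A11}
$$

*In particular, $\Psi_\Sigma\le Cr-V/C$. Moreover, for fixed $\Sigma$ and $\kappa$,*

$$
\max\Psi_\Sigma=r\{c_0{\rm tr}\,\Sigma^{1/m}-{\rm tr}(G\Sigma^{-\alpha})+o_p(1)\},\quad D(\Sigma,\kappa)=r\{mc_0{\rm tr}\,\Sigma^{1/m}+o_p(1)\}. \tag{A12}
$$

*Proof.* Give $\mathbb H^2$ the norm $N(k)^2=n\|k\|_0^2+|k|_\Sigma^2$, with dual norm $\|\cdot\|_*$. By (A2), point evaluations have squared dual norm at most $Cr/n$.

Let $g_\Sigma$ minimize $n\|h\|_0^2+|g|_\Sigma^2$, and put $d=g_\Sigma-g_0$. By Assumption 2, the minimum is

$$
n\sum_jb_{t\lambda_j}(v_j^{\rm T}g_0)=r\{{\rm tr}(G\Sigma^{-\alpha})+o(1)\}. \tag{A13}
$$

By (A2), the minimizers at $t$ and $2t$ differ uniformly by at most $C\{t^{1/m}b(t)\}^{1/2}$. Since $\alpha>1/m$, summing over $t,2t,4t,\ldots$ gives $\|d\|_\infty\to0$. Write $h=d+k$. Then $N(k)^2\le CV$, which proves the last part of (A11).

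We have $EZ(k)^2=n\|k\|_0^2-n(P_0k_1)^2$. So $E\|Z\|_*^2$ is within one of the trace of the form $n\|k\|_0^2$ relative to $N^2$, whose eigenvalues lie in $[0,1]$. Replacing $|\cdot|_{\mathbb H}$ by $\|\cdot\|_{\mathbb H}$ leaves $N$ unchanged on a subspace of fixed codimension. By interlacing, this changes the trace by $O(1)$. Hence (A5) gives $E\|Z\|_*^2\sim c_0r\,{\rm tr}\,\Sigma^{1/m}$, and (A3) gives ${\rm var}\|Z\|_*^2=O(r)$.

Also $Z_1(d)$ and $Z_2(d)$ are $O_p(r^{1/2})$, and the first part of (A11) follows. The maximum of $\Psi_\Sigma$ equals $\|Z\|_*^2+2Z(d)$ minus (A13), which proves the first part of (A12).

Expand $\sum h_2(s_i)^2-n\|h_2\|_0^2$ in powers of $k$. The constant term has variance at most $n\|d\|_0^2\|d\|_\infty^2=o(r)$. The linear term has mean squared dual norm at most $Cn\|d\|_0^2r/n=o(1)$. The quadratic term is a centred sum of $n$ independent rank-one operators of norm at most $Cr/n$, so its Hilbert–Schmidt norm is $O_p(rn^{-1/2})=o_p(1)$. This completes (A11).

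For the determinant, let $A^0$ represent $n\|k\|_0^2$ and let $A^1$ represent $n\|k_1\|_0^2+\sum k_2(s_i)^2$. By (A5), $\log\det(I+A^0)\sim mc_0r\,{\rm tr}\,\Sigma^{1/m}$. The rank-one bound just used shows that

$$
(I+A^0)^{-1/2}(A^1-A^0)(I+A^0)^{-1/2}
$$

has trace and Hilbert–Schmidt norm $o_p(1)$. The log determinants for $A^0$ and $A^1$ therefore differ by $o_p(1)$. Finally, $A^1-A$ is nonnegative with rank one and trace $O(t)$, so it changes the log determinant by $O(\log n)$. □

*Upper bound.* Fix a nonnegative definite $\Sigma$, put $\Sigma'=\Sigma+\epsilon I$, and suppose $\|\Sigma_\theta-\Sigma\|<\epsilon$ in operator norm. The covariance of $g$ lies between $Sc_{\kappa_1}$ and $Sc_{\kappa_0}$, so $\|g-\bar g\|_\theta\ge|g|_{\Sigma'}$.

Put $g'=g-(P_0h_1,0)^{\rm T}$. This shift does not change $Z_1$, $Z_2$, $Q$ or $|g|_{\Sigma'}$. For small $\delta$ and $|\log w|\le\delta$, Lemma 4 gives

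$$
F_\theta^\pm(g)\le\Psi_{\Sigma'}(g')+C\delta V(g')\le\max\Psi_{\Sigma'}+C\delta r \tag{A14}
$$

with high probability, uniformly in $g$ and these $\theta$. The constants do not depend on $\delta$.

The form $Q$ is the squared Hilbert norm of a linear image of its argument. So $\det(I+A_\theta)$ is the determinant of $I$ plus the covariance of that image of $g$. Its logarithm is therefore increasing, concave and subadditive in the covariance of $g$. Since $\Sigma'\le\Sigma_\theta+2\epsilon I$,

$$
\log\det(I+e^{-\delta}A_\theta)\ge e^{-\delta}\{D(\Sigma',\kappa_1)-D(2\epsilon I,\kappa_1)\}.
$$

By (A10) and (A12), uniformly in these $\theta$,

$$
2\log E_\theta(L1_{\mathcal E_\delta})\le-r\{\mathcal I(\Sigma+\epsilon I)-2mc_0(2\epsilon)^{1/m}-C\delta+o_p(1)\}.
$$

Let $\mathcal K$ be a compact set of nonnegative definite matrices, and let $v<\inf_{\mathcal K}\mathcal I$. Cover $\mathcal K$ by finitely many such neighbourhoods, each with $\mathcal I(\Sigma+\epsilon I)-2mc_0(2\epsilon)^{1/m}>v$, and then take $\delta$ small. By (A7) and Lemma 3, with high probability,

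$$
\int_{\Sigma_\theta\in\mathcal K}L\,d\Pi\le e^{-vr/2}. \tag{A15}
$$

Lemma 2 extends (A15) to closed sets.

*Lower bound.* Fix a positive definite $\Sigma$ and a small $\delta$. Restrict $\theta$ so that $|\log w|\le1/n$ and the covariance of $g$ is within a factor $e^\delta$ of $(t/n)\Sigma c_{\kappa_0}$. For the latter, it suffices that $\kappa_\xi$ and $\kappa_\eta$ be near $\kappa_0$ and that $a$, $n\tau_\xi^2/t$ and $n\tau_\eta^2/t$ lie in small fixed intervals. These restrictions have prior mass at least $n^{-C}\exp(-C\gamma n/t)$. This is $e^{-o(r)}$, because $n/t=r/\{tb(t)\}$ and either $\gamma=0$ or $tb(t)\to\infty$.

Let $\hat g$ maximize $\Psi_\Sigma$. Then $V(\hat g)\le Cr$, so (A1) gives $\|\mathcal P\hat g\|_{\mathbb H}^2=o_p\{r\max(1,t/n)\}$. We restrict $\beta=(\beta_\xi,\beta_\eta)$ in one of two ways.

If $t>n$, require $|\beta|\le1$ and put $g^\dagger=\hat g$. If $t\le n$, obtain $g^\dagger$ by adding a constant to $\hat g_1$ so that $\mathcal Pg_1^\dagger$ has zero intercept. Then require $\beta$ to be within $1/n$ of the value for which $\bar g=\mathcal Pg^\dagger$.

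In either case the restriction has conditional prior mass $e^{-o_p(r)}$, and $\|g^\dagger-\bar g\|_\theta^2\le e^\delta|\hat g|_\Sigma^2+o_p(r)$. Since ${\rm var}_0h_1\le\|h_1\|_0^2$, Lemma 4 gives

$$
\max F_\theta^-\ge F_\theta^-(g^\dagger)\ge\max\Psi_\Sigma-C\delta r. \tag{A16}
$$

The log determinant in (A10) is at most $e^{2\delta}D(\Sigma,\kappa_0)$. Hence $2\log E_\theta L^-\ge-r\{\mathcal I(\Sigma)+C\delta\}$ with high probability, uniformly over the restricted $\theta$.

It remains to insert the indicator of $\mathcal E_\delta$. The conditional prior reweighted by $L^-$ is Gaussian, and its mean $\check g$ maximizes $F_\theta^-$. Apply the first inequality of (A14) with $2\Sigma$ in place of $\Sigma'$. Together with (A16), it gives $V(\check g')\le Cr$. By (A11), ${\rm osc}(\check g_1-\xi_0)\to0$.

The centred part $k$ of this Gaussian law has squared reproducing kernel norm $e^\delta Q+\|\cdot\|_\theta^2$. By (A2), $k_1(s)-P_0k_1$ has variance at most $Cr/n$. Its maximum absolute value over $O(r)$ points therefore has second moment $O(r^2/n)=o(1)$. The covariance of $k$ is dominated by the prior covariance, so $\Delta(k_1)\to0$ in probability, by (A9) and Anderson's inequality. By (A8), $\mathcal E_\delta$ has reweighted probability at least $1/2$, uniformly over the restricted $\theta$.

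Integrating over $\theta$ and letting $\delta\to0$ yields

$$
2\log\int L\,d\Pi\ge-r\{\mathcal I(\Sigma)+o_p(1)\}. \tag{A17}
$$

By the definition of $\mathcal I$, this extends to singular $\Sigma$.

*Minimization.* In terms of the eigenpairs of $\Sigma$,

$$
\mathcal I(\Sigma)=\sum_j(\lambda_j^{-\alpha}v_j^{\rm T}Gv_j+\nu c_0\lambda_j^{1/m}),
$$

with $\infty\times0=0$. The $j$th term is uniquely minimized at $\lambda_j=\{m\alpha\,v_j^{\rm T}Gv_j/(\nu c_0)\}^q$, where it is a fixed positive multiple of $(v_j^{\rm T}Gv_j)^{q/m}$. Since $q/m<1$, Jensen's inequality gives

$$
\sum_j(v_j^{\rm T}Gv_j)^{q/m}\ge{\rm tr}\,G^{q/m},
$$

with equality exactly when the $v_j$ are eigenvectors of $G$. So $\Sigma^*$ is the unique minimizer.

The function $\mathcal I$ is lower semicontinuous with compact level sets. Hence (A15) and (A17) give the expansion of the marginal likelihood and the concentration of $\Sigma_\theta$. Lemma 3 then gives the concentration of $\sigma$, and (2) gives (3). □

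### *Proof of Theorem 2*

In cases (i) and (ii), $v^{\rm T}g_0$ is an element of $\mathcal X$ plus a stationary Gaussian field $\zeta$ satisfying the conditions of Lemma 1. The limit $u$ is $v^{\rm T}S_0v$ in case (i), and $u_{0\xi}(v_1+a_0v_2/\sigma_0)^2$ in case (ii). The null set in Lemma 1 does not depend on the weight, so we may use the random weight $p_0$, with $\kappa=\kappa_0$.

The minimizer $k$ in $b_t(\zeta)$ has $\|k\|_0\le2\|\zeta\|_0$. Thus (A1) gives, for each $\epsilon>0$,

$$
b_t(\zeta)\le b_t^\circ(\zeta)\le(1+\epsilon)b_t(\zeta)+O(1/t).
$$

Since $t\phi(t)\to\infty$, the limit in Lemma 1 also holds for $b_t(\zeta)=b_t(v^{\rm T}g_0)$. Polarization with three choices of $v$ proves Assumption 2, with $\alpha=\nu_0/m$ and hence $q=m/(\nu_0+1)$. In case (i), $G\propto S_0$. In case (ii), both $G$ and $G^q$ are multiples of $(1,a_0/\sigma_0)^{\rm T}(1,a_0/\sigma_0)$, so $a^*=a_0$.

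In case (iii), $tb_t(v^{\rm T}g_0)\to|v^{\rm T}g_0|_{\mathbb H}^2$. So $tB(t)$ converges to the Gram matrix, and $\alpha=1$. □

### *Proofs of the corollaries*

If $G$ is diagonal then so is $G^q$. Otherwise, let $G$ be positive definite, with leading eigenvector $(1,z)^{\rm T}$ and eigenvalue ratio $\lambda>1$. Then (3) becomes

$$
a^*=\sigma_0z\,\frac{\lambda^q-1}{\lambda^q+z^2}.
$$

This has the sign of $G_{12}$, and its absolute value increases strictly with $q$. In case (i) it equals $a_0$ at $q=1$. As $\sigma_0\to0$, both $\lambda$ and $z^2$ are of exact order $\sigma_0^{-2}$, and $\sigma_0z\to a_0+u_{0\eta}/(a_0u_{0\xi})$. The fraction therefore tends to zero if $q<1$ and to one if $q>1$. This proves Corollary 1.

A Matérn field $\zeta$ of smoothness greater than $m$, with spectral density $F$, satisfies

$$
E\|\zeta\|_{\mathbb H}^2\le C\int F(\omega)(1+|\omega|)^{2m}d\omega<\infty.
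$$

Its law has full support in $\mathbb H$, because its reproducing kernel space is dense there. Under the conditions of Corollary 2, case (iii) therefore applies almost surely. Given $\xi_0$, the off-diagonal entry of the Gram matrix is a nondegenerate normal variable, so $G_{12}\ne0$ almost surely. Then $G^q$ is not diagonal, and $a^*\ne0$.

Finally, Theorem 1 shows that $n\hat S/t_n$ concentrates at $\Sigma^*\ne0$. Since $\log t_n/\log n\to q$, the posterior of $\hat q$ concentrates at $q$. Positive powers of nonnegative definite matrices are jointly continuous in the matrix and the exponent, and $(\Sigma^*)^{1/q}\propto G$. This proves Corollary 3. □
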